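\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\msf}[1]{\mbox{{\sf #1}}}
\newcommand\cat{\mathbin{+\mkern-10mu+}}
\newcommand{\Rand}{\msf{Rand}}
\newcommand{\Det}{\msf{Det}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{{\bf The Price of Amalgamation}\\ Sharp randomised query bounds for filter equivariant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How many small examples does it take to extrapolate a list function to one large input? For a \msf{filter}-equivariant function, the amalgamation algorithm of Lewis et al.\ uses all $\binom n2$ two-value sublists of an input with $n$ unique elements. We determine the best possible number, including the leading constant. If the output has length at most $kn$, where $k$ is a positive integer and $n/k\to\infty$, the optimal always-correct randomised algorithm makes
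\[
(1+o(1))\,\min\Big\{\tfrac{k+1}{2}\,n\log_2 n,\ \ kn\log_2\tfrac nk\Big\}
\]
adaptive calls on two-value lists, in expectation on the worst instance. The lower bound already holds for concatenations of $k$ sorting functions. We also show that randomness is necessary: for every fixed $k\geq3$, deterministic algorithms have a strictly larger coefficient of $n\log_2 n$, and this coefficient is at least $k/2+\sqrt k/21$.
\end{abstract}

\section{Introduction}

Suppose that a function sorts its input according to three unknown orders and concatenates the results. We would like its value on a list of $n$ distinct elements, but may only run it on two elements at a time. Learning the orders one after another takes about $3n\log n$ calls (all logarithms are binary). Yet each call reveals three comparisons, so counting bits only shows that about $n\log n$ calls are needed. Where does the truth lie?

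We will see that it is $(2+o(1))\,n\log n$, provided we may toss coins. Without coins, this bound cannot be reached.

The question comes from the work of Lewis, Ghani, Dudzik, Perivolaropoulos, Pascanu and Veli\v{c}kovi\'c \cite{Lewis} on length-general extrapolation. They study functions that commute with the removal of elements by value. Their main result, \emph{amalgamation}, rebuilds the output of any such function from its outputs on all sublists with two unique elements. If these small outputs come from a model that is trusted only on such inputs, the number of calls to the model is a natural measure of cost.

We find how far this number can be reduced whenever the output has length $o(n^2)$. There are two regimes. If the output has fewer than about $\sqrt n$ entries per unique element, there is a saving from making one call serve two different binary searches. Above that threshold, examples built from affine planes show that no such saving is possible in the leading term. Throughout, we count only calls, and make no claims about running time.

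\section{Counting calls to \msf{filter} equivariants}

A function $f:[a]\to[a]$ is \msf{filter}-equivariant (FE) if $f\cdot\msf{filter}\ \phi=\msf{filter}\ \phi\cdot f$ for every predicate $\phi$. Let $xs$ be an input and $X$ its set of $n$ unique elements, which we call \emph{values}. The output $w=f\ xs$ only contains values from $X$ \cite[Lemma 3.3]{Lewis}, and
\begin{equation}\label{eq:proj}
f\ (\msf{filter}\ (\in\{x,y\})\ xs)=\msf{filter}\ (\in\{x,y\})\ w .
\end{equation}
The algorithm of \cite[Section 5]{Lewis} evaluates the left-hand side for all $\binom n2$ pairs.

\begin{definition}
A \textbf{call} evaluates $f$ on a list with at most two unique elements. An \textbf{amalgamation algorithm} is given $xs$, with $n$ values, and an integer $k\geq1$. It is promised that $f$ is FE and that $\msf{len}\ (f\ xs)\leq kn$. It makes calls adaptively and must always return $f\ xs$. We write $\Det(n,k)$ for the least worst-case number of calls of a deterministic algorithm, and $\Rand(n,k)$ for the least worst-case expected number of calls of a randomised one.
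\end{definition}

Some bound on the output is needed for any saving. Let $w$ be the concatenation of all $\binom n2$ pairs, each in an unknown orientation. Then $ys\mapsto\msf{filter}\ (\in ys)\ w$ is FE, and every pair must be called. So the original algorithm is optimal for $k\geq n-1$.

\subsection{How many calls are needed?}

\begin{theorem}\label{thm:rand}
If $k=k(n)$ is a positive integer and $n/k\to\infty$, then
\[
\Rand(n,k)=(1+o(1))\,\min\Big\{\tfrac{k+1}{2}\,n\log n,\ \ kn\log\tfrac nk\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:det}
For every fixed $k\geq3$,
\[
\liminf_{n\to\infty}\frac{\Det(n,k)}{n\log n}\ \geq\ \max\Big\{\frac{k+1}2+\frac1{36},\ \ \frac k2+\frac{\sqrt k}{21}\Big\}.
\]
\end{theorem}

Our algorithms only make calls of the form (\ref{eq:proj}). Our lower bounds allow arbitrary calls, and hold even if $xs$ has no repeated elements and
\begin{equation}\label{eq:sorts}
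f=\msf{sort}_1\cat\cdots\cat\msf{sort}_k,
\end{equation}
where $\msf{sort}_j$ sorts by an unknown total order $<_j$ on $X$. These functions are FE, since sorting is FE and the class is closed under concatenation \cite[Section 3]{Lewis}.

That a word is determined by its two-letter projections is classical in trace theory \cite{CP}. The closest earlier lower bound we know is due to Bariffi, Wachter-Zeh and Yaakobi \cite[Theorem 4]{BWY}: a family of subalphabets \emph{fixed in advance} determines every word exactly when it covers every pair of letters. The capacity of other fixed families is studied in \cite{YS}, and adaptive reconstruction from different kinds of query in \cite{RR}. For $k=1$, Theorem \ref{thm:rand} recovers the usual bound for comparison sorting, where randomness does not affect the leading term. A gap like the one in Theorem \ref{thm:det} is familiar from median finding, which takes $(3/2+o(1))n$ comparisons with randomness \cite{FR} and at least $(2-o(1))n$ without it \cite{BJ}.

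\section{Amalgamating with fewer calls}

We first spend $\lceil n/2\rceil$ calls to learn how often each value occurs in $w$. The $i$th copy of a value $x$ is a \emph{token} of $x$, and our task is to sort the $N\leq kn$ tokens. By (\ref{eq:proj}), one call compares every token of $x$ with every token of $y$.

\subsection{One comparison per call}

The second term of Theorem \ref{thm:rand} comes from a version of samplesort \cite{FM}.

\begin{lemma}\label{lem:easy}
For $k\leq n$, we have $\Rand(n,k)\leq kn\log(n/k)+O(kn)$.
\end{lemma}
\pf Select each value with probability $k/n$, and call every pair containing a selected value. This takes at most $kn$ calls in expectation. It sorts the tokens of the selected values and places every other token in one of the gaps they leave. A gap containing $m$ values is sorted by merging $m$ runs, at $\lceil\log m\rceil$ comparisons per token. Scanning left and right from a given token, each new value ends the gap with probability $k/n$, so $\E m\leq2n/k$. Jensen's inequality finishes the proof. \done

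\subsection{Searching with prescribed pivots}

Suppose we have located one token of $x$ and one token of $y$, and are searching for a second token of each. A call on $\{x,y\}$ helps both searches if each located token is a good pivot for the other search. For this to happen in almost every call, the pivots that are requested must be distributed like the pivots that are available. Ordinary binary search fails this requirement, since everyone starts by asking for the median. We repair it with a random rotation.

Let $h\geq2$ and $b=2^h$, and let $d\in\{0,\dots,b-1\}$ be a hidden \emph{digit}. A \emph{test} asks whether $d\geq e$ for a chosen $e$. A \emph{pivot step} names a digit $e$ and is told ``$d<e$'' or ``$d>e$''. This answer is correct when $d\neq e$, and arbitrary when $d=e$. Implicit constants in the next two lemmas are absolute.

\begin{lemma}\label{lem:search}
For every distribution $q$ on digits, there is a randomised search that always finds $d$, makes exactly $h$ pivot steps, and has the following properties. There are variables $e_1,\dots,e_h$ and $U=O(h)$, and an event $E$, all determined by $d$ and the coins of the search, such that:
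\begin{itemize}
\item it makes at most $U$ tests, and outside $E$ it names the pivots $e_1,\dots,e_h$;
\item if $d$ has law $q$, then each $e_i$ has law $q$, $\Pr E\leq1/h$, and $\E U=O(\log h)$.
\end{itemize}
\end{lemma}
\pf Divide $[0,1)$ into consecutive intervals $I_0,\dots,I_{b-1}$ of lengths $q(0),\dots,q(b-1)$, and regard it as a circle. Draw $\xi$ and $\theta_0$ independently and uniformly from $[0,1)$. Let $Y$ be the point at relative position $\xi$ in $I_d$. Let $J_0$ be the circle cut at $\theta_0$. For $1\leq i\leq h$, let $\theta_i$ be the midpoint of $J_{i-1}$, and $J_i$ the half of $J_{i-1}$ containing $Y$. This half is determined by whether $Y<\theta_0$ and whether $Y<\theta_i$. Define $e_i$ by $\theta_i\in I_{e_i}$.

The search tries to compute these arcs. To \emph{check} a digit is to decide, with two tests, whether it is below, equal to or above $d$. First check $e_0$. In step $i$, name $e_i$, and also check it if $d$ is still unknown and $q(e_i)\geq2^{-i}/h$. Once a check finds $d$, we know $Y$ and can compute the remaining arcs directly. Until then, we use the answer to the pivot step to decide whether $Y<\theta_i$. All arcs are computed correctly outside the event
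\[
E:\qquad q(d)=0,\quad\text{or}\quad e_i=d\ \text{ and }\ q(d)<2^{-i}/h\ \text{ for some }i\geq1 .
\]
If $d$ is unknown at the end, do a binary search with tests among the digits whose intervals meet the last computed arc. Check the result, and if it is wrong, do a binary search among all digits. This always finds $d$ with $O(h)$ tests.

Now let $d$ have law $q$. Then $Y$ is uniform, and for $i\geq1$ the displacement $\theta_i-Y$ is uniform on $[-2^{-i},2^{-i}]$ and independent of $Y$. Hence $(Y,\theta_i)$ is exchangeable, and so is $(d,e_i)$. In particular $e_i$ has law $q$. Moreover,
\[
\Pr(e_i=d\mid d)\leq2^{i-1}q(d),\qquad \Pr(e_i\neq d\mid d)\leq\min\{1,\,2^{-i}/q(d)\}.
\]
Summing the first bound over those $i$ with $2^iq(d)<1/h$ gives $\Pr E\leq1/h$. Thus $E$ contributes $O(1)$ to the expected number of tests.

Outside $E$, an unsuccessful check in step $i$ requires $e_i\neq d$ and $q(e_i)\geq2^{-i}/h$. By exchangeability, this is as likely as $e_i\neq d$ and $q(d)\geq2^{-i}/h$. By the second bound, these probabilities sum to at most $\log h+3$. Finally, $J_h$ is a uniformly placed arc of length $1/b$, so it meets at most two intervals in expectation. \done

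We can now let two groups of values act as pivots for each other. Let $A$ and $B$ be disjoint sets of values. Suppose each of their members $x$ has a designated first token with a digit $c(x)$, and a designated second token with a digit $d(x)$. Among first tokens, and also among second tokens, a smaller digit implies an earlier position in $w$. We know $c$ on $A$ and $d$ on $B$, and a test on an unknown digit costs one call. Let the vectors $\nu_A$ and $\nu_B$ count how often each pair $(c,d)$ occurs in $A$ and in $B$, and write $\|\cdot\|$ for the $\ell_1$ norm.

\begin{lemma}\label{lem:exchange}
Put $m=|A|+|B|$ and $\Delta=\|\nu_A-z\,p\times q\|+\|\nu_B-z\,p\times q\|$, for any $z\geq0$ and distributions $p,q$, which need not be known. All unknown digits can be found with an expected number of calls at most
\[
\big(h/2+O(\log h)\big)\,m+O\big(h\Delta+hb\sqrt m\big).
\]
\end{lemma}
\pf If $A$ or $B$ is empty, then $m=O(\Delta)$ and we use tests alone. Otherwise let $\hat p$ be the empirical law of $c$ on $A$, let $\hat q$ be that of $d$ on $B$, and put $\mu=\hat p\times\hat q$. We have $z\|\hat p-p\|\leq2\Delta$, $z\|\hat q-q\|\leq2\Delta$ and $|2z-m|\leq\Delta$. So both $\nu_A$ and $\nu_B$ are within $O(\Delta)$ of $m\mu/2$.

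Run Lemma \ref{lem:search} for every member, in lockstep and with independent coins, using $\hat q$ on $A$ and $\hat p$ on $B$. In a given step, a member $x\in A$ naming $e$ has \emph{type} $(c(x),e)$, and a member $y\in B$ naming $e$ has type $(e,d(y))$. If their types agree, one call on $\{x,y\}$ answers both pivot steps: the second tokens answer for $x$, and the first tokens for $y$. Match as many members as possible in this way, and serve the others by tests. If $a_A,a_B$ count the types, the step costs at most $m/2+\|a_A-a_B\|/2$ calls.

First compute the types using the variables $e_i$ of Lemma \ref{lem:search}. The mean of $a_A$ is then the image of $\nu_A$ under a stochastic matrix that fixes $\mu$, so it is within $O(\Delta)$ of $m\mu/2$. Each of the $b^2$ counts is a sum of independent indicators, so $\E\|a_A-\E a_A\|\leq b\sqrt m$. The same holds for $B$. The actual types differ only for searches in which $E$ occurs, and the expected number of these is $O(m/h+\Delta)$.

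Summing over the $h$ steps gives $hm/2+O(m+h\Delta+hb\sqrt m)$ calls. The tests made by the searches add $O(m\log h+h\Delta)$. \done

\subsection{Two comparisons per call}

Lemma \ref{lem:exchange} is efficient when the two digits are nearly independent, whereas the positions of two tokens of a value can be arbitrarily correlated. However, the correlation cannot be large at many pairs of scales. We exploit this with a chain rule argument of the kind used in correlation rounding \cite{RT}.

\begin{lemma}\label{lem:two}
For every $\varepsilon>0$, a list of $N$ known tokens from at most $n$ values can be sorted with $(\frac12+\varepsilon)(N+n)\log N+O_\varepsilon(N)$ calls in expectation.
\end{lemma}
\pf Fix large constants $K$ and $h$. Bounded $N$ is covered by merge sort, so let $N\to\infty$. Split each value into virtual values with at most $K$ tokens each. We obtain $n'\leq n+N/K$ of them, and a call on two virtual values costs at most one real call. From now on, we call them values.

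\emph{Labels.} Select each token with probability $1/\log N$ and sort the selection, at expected cost $O(N)$. The \emph{label} of a token is the number of selected tokens before it. Comparing a label with a given number costs at most one call. A token shares its label with $O(\log N)$ others in expectation, so once the labels are known we can finish with $O(N\log\log N)$ expected calls. Fix the selection, and write each label with $D=\lceil(\log N)/h\rceil$ digits in base $b=2^h$, most significant first.

\emph{Anchors.} Each value independently picks a uniformly random token as its \emph{anchor}. We find the label of each anchor with $Dh$ tests. The other tokens are divided among $O(K^3)$ tasks, one for each choice of $1\leq i<j\leq\kappa\leq K$. In this task, $P$ is the set of values with $\kappa$ tokens, and $\alpha(x),\beta(x)$ are the labels of the $i$th and $j$th tokens of $x\in P$. The set $A$ of those with anchor $i$ must learn $\beta$, and the set $B$ of those with anchor $j$ must learn $\alpha$. We show that a task has expected cost at most
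\begin{equation}\label{eq:task}
\big(h/2+O(\log h)\big)\,D\,\E(|A|+|B|)+o(N\log N).
\end{equation}

\emph{The timetable.} Put $R=\lfloor\sqrt D\rfloor$ and $G=D^2$. Choose a uniform integer $r$ with $D-2R<r\leq D-R$. Give each value an independent uniform starting time in $\{1,\dots,G\}$. This divides $A$ and $B$ into cohorts $A_\tau$ and $B_\tau$. For $0\leq t\leq r$, a cohort starting at $\tau$ learns digit $t+1$ of its unknown labels at time $\tau+t$.

When $A_\tau$ is learning digit $t+1$, its \emph{partner} is $B_{\tau+2t-r}$, which at that time is learning digit $s+1$ with $s+t=r$. A cohort on either side can lack a partner only if it starts within $D$ of an end of $\{1,\dots,G\}$. We use tests for digits without a partner, and for all digits after the first $r+1$. Their expected cost is $O(NhD^2/G+NhR)=o(N\log N)$.

Divide each pair of partners into at most $b^r$ \emph{boxes} according to the prefixes $(\alpha_{\leq s},\beta_{\leq t})$, which are known for all their members. In each box, apply Lemma \ref{lem:exchange} to the digits $(\alpha_{s+1},\beta_{t+1})$. The main terms sum to at most the first term of (\ref{eq:task}).

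\emph{The error terms.} Members of $P$ join a given cohort independently with probability $\rho=1/(\kappa G)$. For a box, consider all members of $P$ with its prefixes. Let $z$ be $\rho$ times their number, and let $p,q$ be the marginal laws of their next digits. Let $\delta(s,t)$ be the $\ell_1$ distance between the joint law of these digits and $p\times q$, averaged over the box of a uniform member of $P$. By Cauchy--Schwarz, each pair of partners satisfies
\[
\E\sum_{\text{boxes}}\big(\Delta+b\sqrt m\big)=O\Big(\sqrt{b^{r+2}\rho N}+\rho N\,\delta(s,t)\Big).
\]
There are at most $G$ pairs of partners for each $t$. As $b^{r+2}\leq Nb^{3-R}$, the square roots sum to $O(D^2Nb^{(3-R)/2})=o(N)$. The other terms sum to $O(N\sum_{s+t=r}\delta(s,t))$.

Regard $\alpha,\beta$ as the labels of a uniform member of $P$. Pinsker's inequality, Jensen's inequality and the chain rule for mutual information give
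\[
\sum_{0\leq s,t<D}\delta(s,t)^2\ \leq\ 2\sum_{0\leq s,t<D}I(\alpha_{s+1};\beta_{t+1}\mid\alpha_{\leq s},\beta_{\leq t})\ =\ 2I(\alpha;\beta)\ \leq\ 2Dh .
\]
Since $r$ is uniform on $R$ integers, another use of Cauchy--Schwarz gives $\E\sum_{s+t=r}\delta(s,t)\leq D\sqrt{2h/R}=o(D)$. This proves (\ref{eq:task}).

Each of the $N-n'$ tokens that are not anchors is learnt in exactly one task. The total expected cost is therefore at most
\[
\Big(n'+(N-n')\big(\tfrac12+O(\tfrac{\log h}h)\big)+o(N)\Big)\log N,
\]
which is as claimed when $K$ and $h$ are large enough. \done

It remains to replace $\log N$ by $\log n$, which matters when $k$ is large.

\begin{lemma}\label{lem:upper}
Uniformly in $k$, we have $\Rand(n,k)\leq(1+o(1))\frac{k+1}2\,n\log n$.
\end{lemma}
\pf Put $\lambda=n\log n$. Select each token with probability $1/\lambda$ and call its value with every other value. This takes at most $N$ expected calls, and cuts $w$ into consecutive pieces whose tokens are known. Apply Lemma \ref{lem:two} to each nonempty piece, and let $N_i$ be their lengths.

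The piece of a given token has expected length at most $2\lambda$, so $\E\sum N_i\log N_i\leq N\log2\lambda$. The expected number of pieces is at most $1+N/\lambda$, and $\log N_i\leq\log\lambda+N_i/\lambda$, so $\E\sum n\log N_i\leq n\log\lambda+O(N)$. The total is at most $(\frac12+\varepsilon)(N+n)\log2\lambda+O_\varepsilon(N+n)$ for every $\varepsilon>0$. \done

\section{Limits of randomised amalgamation}

From now on $f$ has the form (\ref{eq:sorts}), and $xs$ lists each value once. The result of a call involving $x$ and $y$ is determined by the $k$ comparisons between them. We may therefore assume that a call is a pair, that it returns these comparisons, and that no pair is called twice. We will often use the following observation:
\begin{quote}
$(*)$\quad Two values that are adjacent in some $<_j$ must be called together.
\end{quote}
Otherwise, exchanging them in $<_j$ would change the output without changing any answer. In this section we follow Yao \cite{Yao}: we fix the coins of the algorithm and bound its mean cost on random orders.

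\subsection{Many sorts}

\begin{lemma}\label{lem:plane}
If $n/k\to\infty$, then $\Rand(n,k)\geq(1-o(1))\,kn\log\min\{\sqrt n,\,n/k\}$.
\end{lemma}
\pf Choose a prime $p$ between $\max\{k,\sqrt n\}$ and twice that number. Put $m=\lfloor n/p\rfloor\leq p$, and identify $mp=(1-o(1))n$ of the values with $\{0,\dots,m-1\}\times\mathbb F_p$. The order $<_j$ lists the parallel lines $\{(i,ji+c):0\leq i<m\}$ for $c=0,\dots,p-1$, followed by the remaining values in a fixed order. Inside each of the $kp$ lines, the order is independent and uniformly random.

Two values share at most one line, so each call has at most two possible answers. There are $(m!)^{kp}$ equally likely outputs, so the mean number of calls is at least $kp\log m!$. Finally, $\log m=\log\min\{\sqrt n,n/k\}-O(1)$. \done

When $k\to\infty$, this matches Lemmas \ref{lem:easy} and \ref{lem:upper}. For fixed $k$ it falls short by $\frac12n\log n$. The missing term is the cost of first \emph{finding} pairs that are close in some order.

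\subsection{A guessing game}

The following game measures that cost, and will also be used for deterministic algorithms. Put $g=\lceil\log\log n\rceil$.

\begin{definition}
Each of $n$ values $x$ has hidden digits $d_1(x),\dots,d_k(x)$, all independent and uniform in $\{0,\dots,2^h-1\}$. A deterministic player makes at most $n\log^2n$ \textbf{probes} $(x,y,J)$, on distinct pairs, with $J\subseteq\{1,\dots,k\}$. A probe reveals, for each $j\in J$, whether $d_j(x)$ is below, equal to or above $d_j(y)$. It is a \textbf{hit} if it reveals an equality. The hits form a graph on the values.

The player may also declare a value \textbf{open} at any time. A value is \textbf{exposed} if its current component contains an open value or has at least $g$ values. A probe is \textbf{paid}, and costs $|J|$, if it is not a hit and at least one of $x,y$ is not exposed. All other probes are free.
\end{definition}

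\begin{lemma}\label{lem:game}
Let $k$ be fixed and $h/\log\log n\to\infty$. Let $Z$ be the total cost, $C$ the final number of components and $F$ the number of open values. With probability at least $1-2^{-n}$,
\[
Z\geq h\,\big(n-C-F-o(n)\big),
\]
where the error term does not depend on the player.
\end{lemma}
\pf A \emph{merge} is a hit joining two components that are not both exposed. Let $M$ be the number of merges. Exactly $n-C$ hits join distinct components. Each of these that is not a merge lowers the number of exposed components by one. That number rises only through an opening, or when two unexposed components together reach size $g$, which happens at most $n/g$ times. Hence $M\geq n-C-F-n/g$.

We encode the digits for a decoder who replays the game, and who always knows the digits of the exposed values. A header of $O(n\log\log n)$ bits specifies which of the probes are the at most $n$ merges. The rest of the code follows the order of play.
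\begin{itemize}
\item For a probe between exposed values, write nothing.
\item For a merge, or a probe inside an unexposed component, write the answer in $2k$ bits. There are at most $n+ng$ such probes.
\item Every other probe is paid. Write its answer in $|J|$ bits.
\item When a set of values becomes exposed, write its digits. The merges touching this set form a tree on it, possibly with one previously exposed value attached, which we then take as the root. Each edge determines one digit of the child from the parent, and we omit that digit. At the end, treat each unexposed component in the same way.
\end{itemize}
One digit is omitted for each merge, so the code has length at most $knh-hM+Z+O(n\log\log n)$. It is injective on $2^{knh}$ equally likely inputs, so its length is at least $knh-n$ with probability at least $1-2^{-n}$. \done

\subsection{A fixed number of sorts}

\begin{lemma}\label{lem:fixed}
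For fixed $k$, we have $\Rand(n,k)\geq(\frac{k+1}2-o(1))\,n\log n$.
\end{lemma}
\pf Give each value $k$ independent uniform infinite binary keys, and let $<_j$ compare the $j$th keys lexicographically. For a pair $e$, let $\ell_j(e)$ be the length of the common prefix of its $j$th keys. Put $T=\lceil\frac12\log n\rceil$. Say that $e$ is \emph{close} if some $\ell_j(e)\geq T$, and \emph{far} otherwise.

\emph{Close calls.} Fix $j$, and condition on the first $T$ bits of the $j$th keys and on all other keys. The prefixes divide $X$ into $2^T$ cells, of sizes $n_i$, whose internal orders are independent and uniform. Only a call with $\ell_j\geq T$ has an undetermined answer, and it has two possible answers. So the expected number of these calls is at least $\sum\log n_i!\geq\frac12n\log n-O(n)$.

Now sum over $j$. A pair counted $r\geq1$ times is overcounted by $r-1\leq\binom r2$, so the expected overcount is at most $\binom n2\binom k24^{-T}=O(n)$. We expect at least $\frac k2n\log n-O(n)$ close calls.

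\emph{Far calls.} We may assume that the algorithm exceeds $n\log^2n$ calls with probability at most $k/\log n$, since otherwise we are done. Stop it at that limit. Put
\[
h=\lfloor(\log n)^{1/2}\rfloor,\qquad R=\lfloor(\log n)^{1/4}\rfloor,\qquad D=\lfloor T/h\rfloor-R .
\]
For offsets $u\in\{0,\dots,R-1\}^k$ and $0\leq i<D$, consider the following game. The digit $d_j(x)$ is block number $u_j+i+1$ of the $j$th key of $x$, in blocks of $h$ bits. It lies within the first $T$ bits. Condition on all other bits. The player simulates a call on $e$ by a probe with $J=\{j:\ell_j(e)\geq(u_j+i)h\}$, and opens nothing.

If the algorithm finishes, then by $(*)$ all values whose first keys share their first $T$ bits are connected by hits. So $C\leq2^T=o(n)$. By Lemma \ref{lem:game}, the cost $Z_{u,i}$ of this game satisfies $\E Z_{u,i}\geq(1-o(1))nh$.

Put $\lambda_j=\lfloor\ell_j(e)/h\rfloor-u_j$. A call on $e$ contributes to $Z_{u,i}$ only if $\max_j\lambda_j=i$. In that case it is far, and it contributes at most the number of indices attaining the maximum. Averaged over uniform offsets $u$, which do not affect the algorithm, this number is at most $1+\binom k2/R$. Summing over $i$, we expect at least $(1-o(1))Dnh=(\frac12-o(1))\,n\log n$ far calls. \done

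\noindent{\bf Proof of Theorem \ref{thm:rand}:} Lemmas \ref{lem:easy} and \ref{lem:upper} give the upper bound. For the lower bound, every subsequence of the pairs $(n,k)$ has a further subsequence on which $k$ tends to infinity or is constant. Apply Lemma \ref{lem:plane} in the first case and Lemma \ref{lem:fixed} in the second. \done

\section{Limits of deterministic amalgamation}

Our algorithm pairs values that have learnt different things. Because the anchors are random, such values are well mixed in the output. Against a deterministic algorithm, an adversary can see what each value has learnt, and keep values with different histories apart. We will show that this forces the algorithm to pay for a solution of a scheduling problem.

\subsection{Schedules}

\begin{definition}
A \textbf{schedule} raises $k$ counters $t_1,\dots,t_k\in[0,1]$ to $1$ in finitely many phases. In each phase, the counters in some \textbf{active} set $S$ increase at unit speed, the others stay fixed, and $\sum_{j\in S}t_j\leq1$ throughout. Let $V(t)$ be the infimum of the durations of schedules starting at $t$, and put $\sigma_k=V(0)$.
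\end{definition}

Informally, $t_j\log n$ bits of a value's position in $<_j$ are known. The constraint expresses that, among $n$ values, we can only expect to find one that agrees with it in $\log n$ bits altogether.

\begin{lemma}\label{lem:schedule}
For all $k$, we have $\sigma_k\geq k/2+\sqrt k/21$. For $k\geq3$, we also have $\sigma_k\geq(k+1)/2+1/36$.
\end{lemma}
\pf Take a schedule starting at $0$. Relabelling counters when they meet, we may assume that $t_1\geq\dots\geq t_k$ at all times.

\emph{The first bound.} Write the duration as $k/2+W$. At any moment, the elapsed time is at least $\sum t_j^2/2$, because this sum grows at rate at most $1$. The remaining time is at least $\sum\min\{\frac12,1-t_j\}$, because at most one active counter exceeds $\frac12$. Adding these gives $W\geq\frac12\sum\min\{t_j,1-t_j\}^2$. So at any moment, at most $18W$ counters lie in $[\frac13,\frac23]$.

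Let $\varphi(t)=\min\{1,\max\{0,3t-1\}\}$, and call $1-\sum_{j\in S}\varphi(t_j)$ the \emph{slack}. It is nonnegative. Since $\int_0^1\varphi=\frac12$, its integral over time is $W$.

Counter $i$ is active in $(\frac12,\frac23)$ for total time $\frac16$, and these times are disjoint for different $i$. Classify them by the other active counter $j$ above $\frac13$, with one more class if there is none. Such a $j$ exceeds $i$, so $t_j\in[\frac13,\frac23]$ when $t_i$ reaches $\frac23$. Hence there are at most $18W$ classes.

Within a class, the slack is $3(1-t_i-t_j)$ or $2-3t_i$, and so falls by at least $3$ per unit of time spent in the class. A class of duration $\tau$ therefore contributes at least $3\tau^2/2$ to $W$. By Cauchy--Schwarz,
\[
W\geq k\cdot\frac32\cdot\frac{(1/6)^2}{18W},\qquad\text{so}\qquad W\geq\sqrt{k/432}\geq\sqrt k/21 .
\]

\emph{The second bound.} The last counter moves alone once it exceeds $\frac12$. Deleting it shows that $\sigma_{k+1}\geq\sigma_k+\frac12$, so it suffices to take $k=3$.

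The times when counter 1 is active, when counter 2 is active above $\frac12$, and when counter 3 is active above $\frac12$ are disjoint, and have total length $2$. Call all other time \emph{spare}. Consider the moment when $t_1$ reaches $\frac12$. Let $w_0$ and $w_1$ be the spare time before and after it, and put $u_j=\frac12-t_j$ at that moment. Until then, $t_1$ has exceeded $\frac13$ for time at most $\frac16+w_0$, and at most two counters move above $\frac13$ at once. Thus $u_2+u_3\geq\frac12-2(\frac16+w_0)=\frac16-2w_0$.

Afterwards, a counter $j$ moving below $\frac12$ either uses spare time or has an active \emph{companion} $i<j$ with $t_i\geq\frac12$. If $i$ accompanies $j$ for total time $a$, then $t_i\geq\frac12+a$ when they last part. So $j$ must still travel at least $a$ without $i$ to reach $\frac12$. For counter 2 this gives $a\leq w_1$, and hence $u_2\leq2w_1$. For counter 3, the companion that parts last contributes at most $w_1$, and the other at most $2w_1$, so $u_3\leq4w_1$. Therefore $\frac16\leq2w_0+6w_1$, and the spare time is at least $\frac1{36}$. \done

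We need a smooth potential that certifies the value of $\sigma_k$.

\begin{lemma}\label{lem:potential}
For $0<\eta<\frac12$, there is a smooth $\Psi:\mathbb R^k\to\mathbb R$ with $0\leq\partial_j\Psi\leq1$ and $\Psi(1,\dots,1)-\Psi(0)\geq\sigma_k-2k\eta$, such that
\[
\sum_{j\in S}\partial_j\Psi(t)\leq1\qquad\text{whenever }t\geq0\text{ and }\sum_{j\in S}t_j<1+\eta .
\]
\end{lemma}
\pf The function $V$ is nonincreasing, since a counter with a head start can wait. It is $1$-Lipschitz in $\ell_1$, since counters can move one at a time. Extend it to $\mathbb R^k$ by clamping each argument to $[0,1]$. Put $\Psi(t)=-\E V(t-\xi)$, where $\xi$ has a smooth density supported on $[\eta,2\eta]^k$. The first two claims follow.

For the last, the clamped coordinates of $t-\xi$ in $S$ have sum less than $1$, uniformly in $\xi$. They may thus be active together for a short time $\varepsilon$. Hence $V(t-\xi)\leq\varepsilon+V(t-\xi+\varepsilon1_S)$, where $1_S$ is the indicator vector of $S$. Take expectations and let $\varepsilon\to0$. \done

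\subsection{An adversary that records progress}

Together with Lemma \ref{lem:schedule}, the next result proves Theorem \ref{thm:det}. The adversary extends keys only when it has to, as in the tree adversaries for comparison problems (see, for example, \cite{BCR}). In addition, it writes a value's progress in \emph{all} orders into the key it is extending.

\begin{theorem}
For fixed $k$, we have $\Det(n,k)\geq(\sigma_k-o(1))\,n\log n$.
\end{theorem}
\pf As $\sigma_k\leq k$, we may assume that the algorithm makes at most $kn\log n$ calls. Fix $\eta$, the potential $\Psi$, and then a large constant $D$. Put $R=\lfloor\sqrt D\rfloor$ and $h=\lfloor(\log n)/(D+1)\rfloor$. Fix also a \emph{default order} on $X$.

\emph{Keys.} For each $j$ and each $p\in\{0,\dots,D\}^k$ with $p_j<D$, set up an independent guessing game $(j,p)$ with one digit $d_{j,p}(x)$ per value. There are constantly many games.

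Each value $x$ has a \emph{state} $s(x)\in\{0,\dots,D\}^k$, initially $0$, and $k$ keys. Its $j$th key starts as the single digit $d_{j,0}(x)$, and we say that $x$ has \emph{entered} game $(j,0)$. To \emph{promote} $x$ in order $j$ with rank $r$, increase $s_j(x)$ by one and append the \emph{tag} $(r,p)$ to its $j$th key, where $p$ is the new state. If $p_j<D$, then $x$ also enters game $(j,p)$, and we append $d_{j,p}(x)$. Tags are ordered lexicographically, rank first.

\emph{Answers.} To answer a call on $\{x,y\}$, take each $j$ in turn and read the two $j$th keys from the left. The first difference decides the comparison. If the keys agree through $D$ tags, use the default order. Any two digits that we reach belong to the same game, since the preceding tags agree, and we compare them by a probe in that game. After a hit there are two cases.
\begin{itemize}
\item If the component of $x$ and $y$ now has fewer than $g$ values, stop and use the default order.
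\item Otherwise, promote all its members not yet promoted out of this game, ranking them $1,2,\dots$ by the default order. There are fewer than $2g$ of them. Then continue reading.
\end{itemize}
These answers are always consistent. To see this, end each key with the name of its value, order names by default and after all tags, and define $<_j$ lexicographically. Answers decided by a difference, or by $D$ equal tags, are correct. Two values compared within a small component are later promoted out of that game together or not at all. In both cases, the next entries of their keys differ according to the default order.

\emph{Almost every value finishes.} Let $n_{j,p}$ values enter game $(j,p)$. Group them by their $j$th key up to and including the digit of this game. There are at most $L=2^{hD}(2g(D+1)^k)^D$ groups, and $gL=o(n)$.

Each group is an interval of $<_j$, so by $(*)$ its adjacent members were called together. Such a call reached this game and was a hit, since had the reading stopped earlier, the final keys would differ earlier. So each group is connected, and $n-C\geq n_{j,p}-L$ in this game. Also, all but $gL$ entrants are promoted out of it. It follows that all but $o(n)$ values finish in state $(D,\dots,D)$.

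\emph{The cost of the games.} Declare $x$ open in game $(j,p)$ as soon as it has entered, has not been promoted out, and satisfies $\|s(x)-p\|>R$. Let $F_{j,p}$ count these values. A value has at most $kD$ promotions, so it is opened in at most $k^2D/R$ games.

Once the digits of the other games are fixed, the algorithm and adversary together form a player of game $(j,p)$. By Lemma \ref{lem:game}, with probability $1-o(1)$ every game has cost
\begin{equation}\label{eq:cost}
Z_{j,p}\geq h\big(n_{j,p}-F_{j,p}-o(n)\big).
\end{equation}
Call a pair \emph{exceptional} if its digits coincide in more than $D$ games. This has probability $O(2^{-h(D+1)})=O(1/n)$. So with probability $1-o(1)$, at most $ng$ pairs are exceptional. Fix digits for which both conclusions hold.

Give game $(j,p)$ the \emph{weight} $\partial_j\Psi(p/D)$, and let $Z$ be the weighted sum of the costs. We estimate $Z$ in two ways. From here on, constants in $O(\cdot)$ depend only on $k$ and $\eta$, and $o(\cdot)$ refers to $n\to\infty$.

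\emph{Counting by values.} Suppose $x$ finishes in state $(D,\dots,D)$. Its $kD$ promotions raise $\Psi(s(x)/D)$ by at least $\sigma_k-2k\eta$. A promotion out of a game $(j,p)$ in which $x$ was not opened starts within distance $R$ of $p$. It therefore contributes at most $(\partial_j\Psi(p/D)+O(R/D))/D$. The other promotions contribute at most $k^2/R$ in total. Summing over $x$ and using (\ref{eq:cost}),
\[
Z\geq nhD\,\big(\sigma_k-2k\eta-O(D^{-1/2})\big)-o(n\log n).
\]

\emph{Counting by calls.} A call makes at most one paid probe in each order, so it adds at most $k$ to $Z$. At most $kDn$ calls cause a promotion, and at most $ng$ are on exceptional pairs. Together these add $o(n\log n)$.

Consider any other call, with paid probes in the games $(j,p^j)$ for $j\in S\neq\emptyset$. Its $j$th keys agree in $p^j_j$ digits, so $\sum_{j\in S}p^j_j\leq D$. \emph{Both} of its values have passed through \emph{every} state $p^j$, because both entered these games. The states $p^j$ therefore form a chain, with a largest element $P$.

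For each $j\in S$, one of the two values is unexposed in game $(j,p^j)$, so its current state is within $R$ of $p^j$. That state is at least $P$, and hence $\|P-p^j\|\leq R$. For large $D$ we obtain $\sum_{j\in S}P_j\leq D+kR<(1+\eta)D$. By Lemma \ref{lem:potential}, the call adds
\[
\sum_{j\in S}\partial_j\Psi(p^j/D)\ \leq\ \sum_{j\in S}\partial_j\Psi(P/D)+O(R/D)\ \leq\ 1+O(D^{-1/2}).
\]

Comparing the two estimates, the number of calls is at least
\[
\big(\sigma_k-2k\eta-O(D^{-1/2})-o(1)\big)\,n\log n .
\]
Let $n\to\infty$, then $D\to\infty$, and finally $\eta\to0$. \done

\section{Conclusions and Further Work}

For outputs of length $o(n^2)$, we have found the leading term of the number of calls needed by always-correct randomised amalgamation. Concatenations of sorts turn out to be as hard as arbitrary FE functions. For the three sorts of the introduction, the coefficient of $n\log n$ is exactly $2$ with randomness, and at least $2+\frac1{36}$ without it.

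We have not determined the deterministic coefficient. For fixed $k$, it lies between $\sigma_k$ and the value $k$ given by merging. Is $\sigma_k$ attained? Even for two sorts, we do not know whether a deterministic algorithm can match the randomised coefficient $3/2$.

One could also allow calls on lists with $r$ unique elements. The projection identity (\ref{eq:proj}) extends to this case, but each call may then serve many searches at once, and the optimal constant remains to be found.

\end{document}
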